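# Herbrand Universes for λProlog

Claude

*Autonomous unpublished manuscript*

## The Signatures over Which Resolution Is Complete

**Abstract.** The completeness theorem for uniform algebras uses a term model with infinitely many constants at every type. This paper determines which sets of function symbols can take their place. We work with higher-order hereditarily Harrop formulas over one sort $\iota$ of individuals, with no formulas inside individual terms and with an unrestricted supply of predicate constants. View a simple type as a tree, and call it *mixed* if it branches at both an even and an odd depth. Let $\mathcal S$ be a set of function symbols that includes a constant of type $\iota$. Then resolution is complete for the Herbrand structure over $\mathcal S$ if and only if the types in $\mathcal S$ have mixed subtrees at arbitrarily large depths. When this condition fails, truth in the structure is $\Pi^1_1$-hard. Along the way we show that every simple type over $\iota$ is a retract of one of $\mathsf T,\ \mathsf T\to\iota,\ (\mathsf T\to\iota)\to\iota,\dots$, where $\mathsf T$ is the type of binary trees.

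## 1 Preface

The language λProlog is based on the higher-order hereditarily Harrop formulas (HOHH) of Miller, Nadathur, Pfenning and Scedrov [10]. An interpreter solves a goal $\forall x.G$ by inventing a constant $c$ and solving $G[c/x]$. A model reads the same goal as a statement about all the elements of a domain. A completeness theorem has to reconcile the two readings.

Miller [8] gave a Kripke-like semantics for the first-order language without universal goals, and DeMarco [4] extended it to HOHH. Amato, DeMarco and Lipton [1] developed this into the theory of uniform algebras, where the value of a universal goal is the meet of the values of its instances. They reconcile the two readings by stocking their term model with infinitely many constants at every type. A classical Herbrand universe, by contrast, is generated by a given set of function symbols. We ask how much of the stock is needed: *over which signatures is resolution complete for the closed terms?*

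Some stock is certainly needed. Over a constant $e$ and a unary symbol $s$, the goal $\forall x.(\mathit{eq}\;x\;e\lor\exists y.\,\mathit{eq}\;x\;(s\,y))$ is true for the program $\forall x.\,\mathit{eq}\;x\;x$, but it is not derivable. For first-order Horn programs, one unused function symbol of positive arity removes such effects, and Drabent [5] gives the exact condition. For $\beta\eta$-equations between pure typed terms, a theorem of Statman [14] shows that one constant and one binary symbol suffice at all types. One might therefore expect infinitely many symbols of low order to suffice for λProlog. They do not.

**The criterion.** We consider one sort $\iota$ of individuals and exclude types, such as $o\to\iota$, that put formulas inside individual terms. Predicate constants are unrestricted, and every signature contains a constant of type $\iota$.

Regard $\sigma_1\to\dots\to\sigma_n\to\iota$ as a tree with children $\sigma_1,\dots,\sigma_n$. Its *mixing depth* is the greatest depth of a subtree that branches at both an even and an odd depth. We prove a dichotomy.

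- If the mixing depths of the types in the signature are unbounded, resolution is complete for its Herbrand structure (Theorem 5.1).
- If they are bounded, completeness fails for a Horn program and a $\forall\exists$ goal that mention no function symbol. Moreover, truth of HOHH queries in the structure is $\Pi^1_1$-hard (Theorem 6.6).

So no signature of bounded order is enough. Unbounded order together with unbounded arity need not be enough either, as the types that branch only at even depths show. On the other hand, let $\mathsf T=\iota\to(\iota\to\iota\to\iota)\to\iota$. One constant of type $\iota$ and one unary symbol of each of the types $\mathsf T\to\iota,\ (\mathsf T\to\iota)\to\iota,\dots$ are enough.

**Retractions and codes.** Both halves depend on retractions between simple types. These were studied by de'Liguoro, Piperno and Statman [3], and the existence of a retraction was shown decidable by Padovani [11] and, for several base types, by Stirling [15]. We need something different: a description of the sets of types that have *every* type among their retracts. Section 4 gives one, which appears to be new. It is reminiscent of Kleene's reduction of finite types to pure types [7], but that reduction uses a pairing function on the ground type, and here there is none.

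The counterexample of Section 6 also needs a coding of arbitrary types into $\iota$. It is assembled from known devices: retracts in a presheaf category (Scott [13]), reification and reflection (Berger and Schwichtenberg [2]), raising (see Miller [9]), and rewriting by higher-order logic programs (see Felty [6]).

## 2 The Language and its Proof Procedure

### 2.1 Types and Terms

*Individual types* are built from $\iota$ by $\to$. *Predicate types* have the form $\alpha_1\to\dots\to\alpha_n\to o$, where each $\alpha_i$ is an individual or a predicate type. No other types are used. There are infinitely many non-logical constants of each type, and those of individual type are the *function symbols*.

Terms are identified up to $\beta\eta$-conversion. When we speak of occurrences in a term, we mean occurrences in its $\eta$-long normal form. A term of individual type therefore contains only symbols of individual type. A term is *positive* if its only logical constants are $\top,\land,\lor,\exists$. Admitting $\forall$ as well would change nothing below.

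We fix a constant $e$ of type $\iota$ and call the terms $\lambda\vec y.e$ *dummies*. A *replacement* substitutes closed positive terms for finitely many non-logical constants, preserving types.

**Definition 2.1.** The *children* of $\sigma_1\to\dots\to\sigma_n\to\iota$ are $\sigma_1,\dots,\sigma_n$. This makes each individual type a tree, with its root at depth $0$. A node *branches* if it has at least two children. A type is *mixed* if it has a branching node at even depth and a branching node at odd depth. The *mixing depth* $\mu(\tau)$ is the greatest depth of a mixed subtree of $\tau$, or $-1$ if there is none.

We use two elementary facts about normal forms.

- **(N1)** Renaming constants, injectively or not, commutes with normalization.
- **(N2)** In a closed term of individual type $\tau$, the type of each bound variable is either a subtree of $\tau$ at odd depth, or a subtree at even depth $\ge2$ of the type of a constant in the term.

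For (N2), note that the outermost bound variables have the children of $\tau$ as their types. The variables bound at the top of the arguments of a head $h$ have as their types the grandchildren of the type of $h$.

### 2.2 Programs, Goals and Deduction

Let $A$ range over atoms with positive arguments, and $A_r$ over those whose head is a non-logical constant. Program formulas and goals are given by

$$D::=A_r\mid G\supset A_r\mid D\land D\mid\forall x.D,$$
$$G::=\top\mid A\mid G\land G\mid G\lor G\mid\exists x.G\mid D\supset G\mid\forall x.G.$$

A *query* consists of a finite set $P$ of closed program formulas and a closed goal $G$. A program is *Horn* if its clause bodies contain neither $\supset$ nor $\forall$. A *clause instance* of $P$ is a formula $A$ or $G\supset A$ obtained from a member of $P$ by selecting conjuncts and instantiating universal quantifiers with closed positive terms.

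**Definition 2.2.** Derivability, $P\vdash G$, is the least relation closed under the following rules.

1. $P\vdash\top$.
2. $P\vdash G_1\land G_2$ if both $P\vdash G_i$, and $P\vdash G_1\lor G_2$ if some $P\vdash G_i$.
3. $P\vdash D\supset G$ if $P\cup\{D\}\vdash G$.
4. $P\vdash\exists x.G$ if $P\vdash G[t/x]$ for some closed positive $t$.
5. $P\vdash A$ if $A$ is a clause instance of $P$, or if $G\supset A$ is one and $P\vdash G$.
6. $P\vdash\forall x.G$ if $P\vdash G[c/x]$ for a non-logical constant $c$ not occurring in $P$ or $G$.

This is uniform provability [10], which is what resolution computes [1, §4 and §A.3].

**Lemma 2.3 (replacement).** *Let $\theta$ be a replacement that fixes the head predicates of all clauses occurring in $P$ or $G$. If $P\vdash G$, then $P\theta\vdash G\theta$ by a derivation of the same height.*

*Proof.* Choose the constants introduced by rule 6 away from $\theta$, and apply $\theta$ to the whole derivation. Positive terms contain no clauses, so instantiation creates no new head predicates. Every atom solved by rule 5 therefore keeps its head, and each step remains an instance of the same rule. ∎

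## 3 Semantics

### 3.1 Herbrand Structures

**Definition 3.1.** A *signature* $\mathcal S$ is a set of function symbols containing $e$. An *$\mathcal S$-term* is a closed positive term whose function symbols all lie in $\mathcal S$, and an *$\mathcal S$-query* is a query with the same property. *Truth in the Herbrand structure over $\mathcal S$*, written $P\models_{\mathcal S}G$, is the least relation on $\mathcal S$-queries closed under rules 1–5, with all instantiations restricted to $\mathcal S$-terms, and under the rule

$$(\omega)\qquad P\models_{\mathcal S}\forall x.G\quad\text{if}\quad P\models_{\mathcal S}G[t/x]\ \text{ for every $\mathcal S$-term $t$.}$$

Suppose the carriers of a uniform algebra consist of the $\mathcal S$-terms. The conditions on valuations in [1, §3.3] then force the queries with value $\top$ to be closed under these rules, whatever the lattice of truth values. Thus $\models_{\mathcal S}$ plays the part of the least Herbrand model.

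### 3.2 Soundness

**Theorem 3.2.** *For every signature $\mathcal S$ and every $\mathcal S$-query, $P\vdash G$ implies $P\models_{\mathcal S}G$.*

*Proof.* We use induction on the height of the derivation. Rules 1–3 are immediate.

*Rules 4 and 5.* Replace the function symbols outside $\mathcal S$ in the instantiating terms by dummies. This leaves the conclusion unchanged and turns the premise, if there is one, into an $\mathcal S$-query. By Lemma 2.3 the induction hypothesis applies to it.

*Rule 6.* The constant $c$ heads no clause. Lemma 2.3 therefore gives derivations of $P\vdash G[t/x]$, of the same height as the premise, for all $\mathcal S$-terms $t$. Apply the induction hypothesis and $(\omega)$. ∎

## 4 Retractions between Types

In this section all types are individual types. We work with finite lists $X=(\sigma_1,\dots,\sigma_n)$ of types, identifying a type with a list of length one. We write $X\times Y$ for concatenation and $X^m$ for repetition, and put

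$$\neg X=\sigma_1\to\dots\to\sigma_n\to\iota,\qquad\mathsf B=\neg(\iota^2).$$

A *map* $X\to Y$ consists of a closed term of type $\sigma_1\to\dots\to\sigma_n\to\tau$ for each $\tau$ in $Y$. Lists and maps form a cartesian closed category $\mathcal C$. We write $\pi_i$ for $\lambda z_1\dots z_m.z_i$, of type $\neg(\iota^m)$.

**Definition 4.1.** $X$ is a *retract* of $Y$, written $X\lhd Y$, if there are maps $C:X\to Y$ and $R:Y\to X$ with $R\circ C=\mathrm{id}$.

After replacing constants by dummies, we may assume that $e$ is the only constant in $C$ and $R$.

**Lemma 4.2.** *The relation $\lhd$ is a preorder that ignores the order of lists, and $\times$ and $\neg$ are monotone for it. Moreover:*

1. *$X\lhd X\times Y$ and $X\lhd\neg\neg X$.*
2. *$\iota$ is a retract of every type, and $\mathsf B$ is a retract of every type whose root branches.*
3. *If $\sigma$ is a retract of a child of $\tau$, then $\neg\sigma\lhd\tau$. Every subtree of $\tau$ at even depth is a retract of $\tau$.*
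4. *No type is a retract of one of its proper subtrees.*

*Proof.* Functors of either variance preserve retractions, which gives monotonicity. For $X\lhd X\times Y$, pad with dummies. For $X\lhd\neg\neg X$, send $\vec x$ to $\Phi=\lambda k.k\vec x$, and recover $x_i$ as $\lambda\vec y.\Phi(\lambda\vec x.x_i\vec y)$. Items 2 and 3 follow, because every type is $\neg$ of the list of its children.

For item 4, interpret types in the full function hierarchy over a two-element set. A type has strictly more elements there than any of its children, and a retraction gives an injection. ∎

### 4.1 A Cofinal Sequence of Types

Put

$$\zeta_0=\iota\times\mathsf B,\qquad\zeta_{n+1}=\neg\zeta_n.$$

Thus $\zeta_1=\mathsf T$. Each later $\zeta_n$ has only two branching nodes, both at the bottom of a path. The next two lemmas show that the length of this path can be traded for width.

**Lemma 4.3.** *For every list $X$ and every $m\ge1$:*

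- *(a)* $\neg X\times\neg X\lhd\neg(X\times\mathsf B)$;
- *(b)* $\mathsf B^m\lhd\neg\neg\neg(\iota\times\neg(\iota^m))$;
- *(c)* $\mathsf B\times\neg(\iota^4)\lhd\neg\neg(\mathsf B^2)$.

*Proof.* (a) Send $(f_1,f_2)$ to $\lambda\vec x\,b.\,b(f_1\vec x)(f_2\vec x)$. Recover $f_i$ by taking $b=\pi_i$.

(b) For $i\le m$, for $x,y:\iota$ and for $k:\neg\neg(\iota\times\neg(\iota^m))$, define

$$p_i\,x\,y=\lambda b.\,b\,(b\,y\,(\lambda\vec z.x))\,\pi_i,$$
$$\mathrm{tag}\,k=\lambda\vec v.\,k(\lambda t\,s.\,s\,\vec v),\qquad\mathrm{fst}\,k=k(\lambda t\,s.\,s\,t\cdots t),\qquad\mathrm{snd}\,k=k(\lambda t\,s.\,t).$$

At $k=p_i\,x\,y$ the last three terms reduce to $\pi_i$, $x$ and $y$. Send $(f_1,\dots,f_m)$ to

$$\Phi=\lambda k.\,\mathrm{tag}\,k\;\big(f_1(\mathrm{fst}\,k)(\mathrm{snd}\,k)\big)\cdots\big(f_m(\mathrm{fst}\,k)(\mathrm{snd}\,k)\big).$$

Then $\Phi(p_i\,x\,y)=f_i\,x\,y$.

(c) Send $(f,g)$ to

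$$\Phi=\lambda k.\,k\,f\,\big(\lambda x\,y.\,g\,(k\pi_1\pi_1)(k\pi_1\pi_2)(k\pi_2\pi_1)(k\pi_2\pi_2)\big).$$

Then $\Phi(\lambda a\,b.\,a\,x\,y)=f\,x\,y$. For $k=\lambda a\,b.\,b\,(a\,x_{11}x_{21})(a\,x_{12}x_{22})$ we have $k\pi_i\pi_j=x_{ij}$, and so $\Phi k=g\,x_{11}x_{12}x_{21}x_{22}$. ∎

**Lemma 4.4 (doubling).** *If $m\ge n+2$, then $\zeta_n\lhd\zeta_m$. If $n\ge1$, then $\zeta_n\times\zeta_n\lhd\zeta_{n+8}$.*

*Proof.* Apply parts (b), (c) and again (b) of Lemma 4.3:

$$\mathsf B^2\lhd\zeta_3,\qquad\iota\times\neg(\iota^4)\lhd\neg\neg(\mathsf B^2)\lhd\zeta_5,\qquad\mathsf B^4\lhd\zeta_8.$$

Since $\zeta_0\lhd\mathsf B^2$, the first of these gives $\zeta_n\lhd\zeta_{n+3}$. Together with $\zeta_n\lhd\zeta_{n+2}$, this proves the first claim.

The type $\mathsf B$ is a retract of $\zeta_0$ and of $\zeta_1$, hence of every $\zeta_n$. We prove $\zeta_n\times\mathsf B\lhd\zeta_{n+8}$ by induction. For $n=0$, use $\zeta_0\times\mathsf B\lhd\mathsf B^4$. For $n\ge1$, part (a) and the induction hypothesis give

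$$\zeta_n\times\mathsf B\ \lhd\ \zeta_n\times\zeta_n\ \lhd\ \neg(\zeta_{n-1}\times\mathsf B)\ \lhd\ \zeta_{n+8}.$$

This chain also contains the second claim. ∎

**Theorem 4.5.** *Every individual type is a retract of $\zeta_n$ for all sufficiently large $n$.*

*Proof.* The lists with this property include the empty list. They are closed under $\neg$ by monotonicity, and under $\times$ by Lemma 4.4. ∎

### 4.2 Obstructions to Retraction

We begin with two lemmas that trace where a constant in a normal form came from.

**Lemma 4.6 (single source).** *Suppose $E\,Y_1\cdots Y_r=c$, where $c$ is a constant of type $\sigma$ that does not occur in the closed term $E$. Then $\sigma$ is a retract of the type of some $Y_i$.*

*Proof.* We may replace free variables by dummies. Let $Y_i'$ be $Y_i$ with $c$ renamed to a new constant $c_i$. By (N1), $E\,Y_1'\cdots Y_r'=c_i$ for some $i$. Let $C$ be the result of abstracting $c_i$ from $Y_i'$, and let $R=\lambda y.\,E\,Y_1'\cdots y\cdots Y_r'$, with $y$ in place $i$. Neither term contains $c_i$, and $R(Cc_i)=c_i$. Hence $R\circ C=\mathrm{id}$. ∎

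Suppose a constant $f:\sigma\to\rho$ occurs exactly once in a closed term, and let $\vec y$ be the variables bound above that occurrence. The term can then be written as

$$A\,(\lambda\vec y.\,f\,(E\,\vec y)),\qquad\text{with $A$ and $E$ closed and free of $f$.}\tag{1}$$

**Lemma 4.7 (outermost occurrence).** *In the normal form of any term of shape (1), the first argument of each outermost occurrence of $f$ equals $E\,\vec Y$ for some terms $\vec Y$.*

*Proof.* Normalize $A\,g$ for a new constant $g$, and then substitute $\lambda\vec y.f(E\vec y)$ for $g$. The part of the term outside the outermost applications of $g$ is unchanged and contains no $f$. Each such application becomes a subterm $f\,(E\vec Y)\,\vec Z$. ∎

**Lemma 4.8 (descent).** *If $\neg\sigma\lhd\tau$, then $\sigma$ is a retract of a child of $\tau$.*

*Proof.* Let $C,R$ witness the retraction, with $e$ as their only constant. Take new constants $f:\neg\sigma$ and $c:\sigma$, so that $R\,(Cf)\,c=fc$. Give the occurrences of $f$ in $Cf$ distinct names $f_1,\dots,f_n$, and call the result $M$. By (N1), $R\,M\,c=f_jc$ for some $j$.

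Write $M=A(\lambda\vec y.f_j(E\vec y))$ as in (1). Then $R\,M\,c$ also has shape (1), with the same $E$, and $c$ does not occur in $E$. By Lemma 4.7, $c=E\vec Y$. By Lemma 4.6, $\sigma$ is a retract of the type of a variable bound in $M$.

By (N2), that type is a proper subtree of $\sigma$ or a subtree of $\tau$ at odd depth. Lemma 4.2(4) excludes the first case. In the second, the type lies at even depth in a child of $\tau$, so it is a retract of that child. ∎

**Theorem 4.9.** *Let $d\ge0$. If $\mu(\tau)=d$, then $\zeta_{d+1}\lhd\tau$. If $\zeta_{d+1}\lhd\tau$, then $\mu(\tau)\ge d$.*

*Proof.* Suppose $\mu(\tau)=d$, and let $\rho$ be a mixed subtree at depth $d$. Its root branches, since otherwise its only child would be mixed. Some child of $\rho$ has a branching node at even depth, so $\mathsf B$ is a retract of that child. The type $\iota$ is a retract of another child. Hence $\zeta_1\lhd\rho$, and $d$ applications of Lemma 4.2(3) give $\zeta_{d+1}\lhd\tau$.

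For the second claim, we first show that if $\mathsf B\lhd\rho$, then $\rho$ branches at some even depth. Let $R:\rho\to\mathsf B$ be the retraction, with $e$ as its only constant, and consider $R\,z\,x\,y$ for new constants $z,x,y$. If $\rho$ does not branch at any even depth, then by (N2) every head in this term has at most one argument. The term has a single leaf, so it omits $x$ or $y$. This is incompatible with $R\,(Cf)\,x\,y=f\,x\,y$.

Now suppose $\zeta_{d+1}\lhd\tau$. Applying Lemma 4.8 $d$ times, we find a subtree $\rho$ at depth $d$ with $\zeta_1\lhd\rho$. Both $\mathsf B$ and $\neg\mathsf B$ are retracts of $\zeta_1$. The first shows that $\rho$ branches at an even depth. The second shows, by Lemma 4.8, that some child of $\rho$ does. So $\rho$ is mixed. ∎

**Corollary 4.10.** *Let $\mathcal T$ be a set of individual types. Every individual type is a retract of some member of $\mathcal T$ if and only if $\mu$ is unbounded on $\mathcal T$.*

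*Proof.* Combine Theorems 4.5 and 4.9. ∎

## 5 Completeness

**Theorem 5.1.** *Suppose $\mu$ is unbounded on the types of the symbols in the signature $\mathcal S$. Then for every $\mathcal S$-query, $P\models_{\mathcal S}G$ if and only if $P\vdash G$.*

*Proof.* By Theorem 3.2, it remains to show that $\vdash$ is closed under $(\omega)$. Suppose $P\vdash G[t/x]$ for all $\mathcal S$-terms $t$.

*Predicate variables.* Take for $t$ a new predicate constant, and apply rule 6.

*Individual variables.* Let $x$ have type $\sigma$. By Theorems 4.5 and 4.9, $\sigma$ is a retract of the types of infinitely many members of $\mathcal S$. Choose such a symbol $k\ne e$ that occurs in neither $P$ nor $G$. Let $C,R$ witness the retraction, with $e$ as their only constant.

Since $Rk$ is an $\mathcal S$-term, $P\vdash G[Rk/x]$. Replace $k$ by $Cc$, where $c$ is a new constant of type $\sigma$. Lemma 2.3 gives $P\vdash G[c/x]$, and rule 6 applies. ∎

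## 6 Incompleteness

Fix $d\ge0$, and call an individual type *low* if its mixing depth is less than $d$. Put

$$\delta=\zeta_{d+1},\qquad\alpha=(\delta\to\delta)\to\delta\to\delta.$$

By Theorem 4.9, $\delta$ is not a retract of any low type. We write $\overline m^{\,\delta}$ for the Church numeral $\lambda f\,x.f^m x$ of type $\alpha$, and $\overline m$ for the numeral of type $(\iota\to\iota)\to\iota\to\iota$. On the latter type let $\mathrm{suc}=\lambda n\,f\,x.f(n\,f\,x)$. This map is injective on terms and never takes the value $\overline0$.

### 6.1 Combinations

**Definition 6.1.** An *$n$-combination* is a well-typed tree of applications of height at most $n$, each leaf of which is either a closed term of low type or one of the combinators $\mathsf K,\mathsf S$ at any individual type. A single leaf has height $0$.

By bracket abstraction, a closed term of individual type whose constants all have low types equals an $n$-combination for some $n$. No one $n$ serves for all such terms.

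**Lemma 6.2.** *For each $n$, only finitely many numerals $\overline m^{\,\delta}$ are equal to $n$-combinations.*

*Proof.* Suppose $\overline m^{\,\delta}$ is equal to an $n$-combination. Replace its leaves of the first kind by distinct new constants. This gives a term $t$ and a replacement $\theta$ with $t\theta=\overline m^{\,\delta}$. Take new constants $f:\delta\to\delta$ and $x:\delta$, and let $\ell$ be the number of occurrences of $f$ in $t\,f\,x$.

Reduction does not depend on types, and $\eta$-expansion does not change $\ell$. So $\ell$ depends only on the untyped shape of the combination, and is bounded in terms of $n$. It suffices to prove $m\le\ell$.

Name the occurrences $f_1,\dots,f_\ell$, obtaining a term $t'$. By (N1),

$$t'\theta=f_{i_1}(\cdots(f_{i_m}x)\cdots).$$

If $m>\ell$, some name, say $f_1$, appears twice. Write $t'=A(\lambda\vec y.f_1(E\vec y))$ as in (1). Lemma 4.7, applied to $t'\theta$, gives

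$$(E\theta)\,\vec Y=f_{j_1}(\cdots(f_{j_p}x)\cdots),$$

where $f_1$ appears on the right but not in $E\theta$.

Replace $f_1$ by $\lambda z.c$, with $c:\delta$ new, and replace the other $f_j$ by the identity. The right side becomes $c$, while $E\theta$ becomes a term without $c$. By Lemma 4.6, $\delta$ is a retract of the type of a variable bound in $t'$. By (N2), that type is a proper subtree of $\delta$, or a subtree at even depth of a low type. Lemma 4.2 and the choice of $\delta$ exclude both. ∎

**Lemma 6.3 (recognition).** *There is a Horn program $P_d$ without function symbols, with a predicate $r$, such that for closed $M:\alpha$ and closed $N$,*

$$P_d\vdash r\,M\,N\iff N=\overline n\ \text{ and $M$ equals an $n$-combination, for some $n$.}$$

The difficulty is that a program has variables of only finitely many types, while the subterms of combinations range over all types. The next three subsections prove the lemma by coding these subterms in $\iota$.

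### 6.2 Codes

Let $\vec a$ be the following list of five *variables*:

$$0:\iota,\qquad{\Rightarrow},\,\mathrm{chk}:\neg(\iota^2),\qquad\mathrm{app}:\neg(\iota^4),\qquad\mathrm{lam}:\iota\to\iota\to(\iota\to\iota)\to\iota.$$

A *code term* is a term of individual type whose free variables are among $\vec a$. Types are coded by $\widehat\iota=0$ and $\widehat{\sigma\to\tau}=\widehat\sigma\Rightarrow\widehat\tau$. Put $w=\mathrm{chk}\,0$.

Let $\approx$ be the congruence generated by three equations, in which $\vec a$ is held fixed and $i,j,F,x$ are arbitrary:

$$\mathrm{app}\,i\,j\,(\mathrm{lam}\,i\,j\,F)=\mathrm{chk}\,j\circ F\circ\mathrm{chk}\,i,\tag{2}$$
$$\mathrm{lam}\,i\,j\,(\mathrm{chk}\,j\circ\mathrm{app}\,i\,j\,x\circ\mathrm{chk}\,i)=\mathrm{chk}\,(i\Rightarrow j)\,x,\tag{3}$$
$$w\,(w\,x)=w\,x.\tag{4}$$

After abstracting the arbitrary variables, each equation is a pair $L=L'$ of code terms. Two code terms are congruent exactly when they are linked by a chain of steps between terms $H\,L$ and $H\,L'$, where $H$ is a code term. Indeed, such chains are preserved by application and by abstraction.

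Define $q_\tau:\tau\to\iota$ and $u_\tau:\iota\to\tau$ by $q_\iota=u_\iota=w$ and

$$q_{\sigma\to\tau}\,f=\mathrm{lam}\,\widehat\sigma\,\widehat\tau\,(q_\tau\circ f\circ u_\sigma),\qquad u_{\sigma\to\tau}\,x=u_\tau\circ\mathrm{app}\,\widehat\sigma\,\widehat\tau\,x\circ q_\sigma.$$

Induction on $\tau$, using (4) and (3), gives

$$q_\tau\circ u_\tau\approx\mathrm{chk}\,\widehat\tau.\tag{5}$$

Unfolding the definitions and applying (5), we obtain, with the type codes suppressed,

$$q\,\mathsf K\approx\mathrm{lam}(\lambda x.\,\mathrm{lam}(\lambda y.\,\mathrm{chk}\,x)),$$
$$q\,\mathsf S\approx\mathrm{lam}(\lambda x.\,\mathrm{lam}(\lambda y.\,\mathrm{lam}(\lambda z.\,\mathrm{chk}\,(\mathrm{app}\,(\mathrm{app}\,x\,(\mathrm{chk}\,z))\,(\mathrm{chk}\,(\mathrm{app}\,y\,(\mathrm{chk}\,z))))))).$$

The suppressed codes are built by $\Rightarrow$, in a fixed way, from the codes of the two type parameters of $\mathsf K$ or the three type parameters of $\mathsf S$. We write $\mathsf k(i,j)$ and $\mathsf s(i,j,l)$ for the right-hand sides with $i,j,l$ in place of the codes of these parameters.

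Say that a code term $X:\iota$ *represents* a closed term $M:\tau$ if there is a closed term $W:(\iota\to\iota)\to\tau$ with

$$X\approx q_\tau(W\,w)\qquad\text{and}\qquad W\,\mathrm{id}=M.$$

For instance, $q_\tau M$ represents $M$.

**Lemma 6.4.** *If $X$ represents $M:\sigma\to\tau$ and $Y$ represents $M':\sigma$, then $\mathrm{app}\,\widehat\sigma\,\widehat\tau\,X\,Y$ represents $MM'$.*

*Proof.* Put $v_\tau=u_\tau\circ q_\tau$. By (2) and (5),

$$\mathrm{app}\,\widehat\sigma\,\widehat\tau\,(q_{\sigma\to\tau}f)\approx q_\tau\circ v_\tau\circ f\circ v_\sigma\circ u_\sigma.\tag{6}$$

Hence $v_{\sigma\to\tau}f\approx v_\tau\circ v_\tau\circ f\circ v_\sigma\circ v_\sigma$. Since $v_\iota=w\circ w$, induction gives closed terms $V_\tau$ with $v_\tau\approx V_\tau w$ and $V_\tau\,\mathrm{id}=\mathrm{id}$.

Let $W$ and $W'$ witness the two hypotheses. By (6), the conclusion is witnessed by

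$$\lambda z.\,V_\tau z\,\big(W z\,(V_\sigma z\,(V_\sigma z\,(W'z)))\big).\qquad∎$$

### 6.3 A Model of the Codes

A program may guess code terms that do not arise from any well-typed term. To control these, we give a meaning to *every* code term.

We work in the category of presheaves on $\mathcal C$. The Yoneda embedding is full and faithful and preserves products and exponentials. We may therefore identify a type with the presheaf it represents, and the global elements of that presheaf are the closed terms of the type.

Let $U=\coprod_\tau\tau$, taken over all individual types, with injections $\mathrm{in}_\tau$. Let $\mathrm{out}_\tau:U\to\tau$ be the identity on the summand $\tau$ and constantly a dummy on the other summands. Coproducts are computed pointwise and $\mathcal C$ has a terminal object, so each global element of $U$ lies in exactly one summand.

Interpret the typed $\lambda$-calculus with $[\![\iota]\!]=U$. Define ${\uparrow_\tau}:\tau\to[\![\tau]\!]$ and ${\downarrow_\tau}:[\![\tau]\!]\to\tau$ by

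$${\uparrow_\iota}=\mathrm{in}_\iota,\qquad{\downarrow_\iota}=\mathrm{out}_\iota,\qquad{\uparrow_{\sigma\to\tau}}f={\uparrow_\tau}\circ f\circ{\downarrow_\sigma},\qquad{\downarrow_{\sigma\to\tau}}g={\downarrow_\tau}\circ g\circ{\uparrow_\sigma}.$$

Each constant $k$ is interpreted as ${\uparrow}k$, and the variable $0$ as $\mathrm{in}_\iota e$.

Products distribute over coproducts, so the other variables in $\vec a$ can be interpreted by cases. For $i$ in the summand $\sigma$ and $j$ in the summand $\tau$, let $i\Rightarrow j$ be the dummy of the summand $\sigma\to\tau$, and let

$$\mathrm{chk}\,i=\mathrm{in}_\sigma\circ\mathrm{out}_\sigma,$$
$$\mathrm{app}\,i\,j\,x=\mathrm{in}_\tau\circ(\mathrm{out}_{\sigma\to\tau}\,x)\circ\mathrm{out}_\sigma,$$
$$\mathrm{lam}\,i\,j\,F=\mathrm{in}_{\sigma\to\tau}(\mathrm{out}_\tau\circ F\circ\mathrm{in}_\sigma).$$

Since $\mathrm{out}_\tau\circ\mathrm{in}_\tau=\mathrm{id}$, equations (2)–(4) hold. Congruent terms therefore have the same denotation.

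Each code term $X:\iota$ denotes a global element of $U$. We write $\mathrm{ty}(X)$ for its summand, and $|X|_\tau$ for the closed term $\mathrm{out}_\tau[\![X]\!]$. Note that $\mathrm{ty}(\widehat\tau)=\tau$. If $\mathrm{ty}(i)=\sigma$ and $\mathrm{ty}(j)=\tau$, then

$$\mathrm{ty}(i\Rightarrow j)=\sigma\to\tau,\qquad|\mathrm{app}\,i\,j\,X\,Y|_\tau=|X|_{\sigma\to\tau}\,|Y|_\sigma.\tag{7}$$

**Lemma 6.5.** *If $X$ represents $M:\tau$, then $|X|_\tau=M$.*

*Proof.* A simultaneous induction on $\tau$ gives $[\![q_\tau]\!]=\mathrm{in}_\tau\circ{\downarrow_\tau}$ and $[\![u_\tau]\!]={\uparrow_\tau}\circ\mathrm{out}_\tau$.

Next, let $N$ be a term not containing $\vec a$, and interpret each of its free variables $z$ as ${\uparrow}z$. We claim that ${\downarrow}[\![N]\!]=N$, by induction on the long normal form. For an abstraction this follows from the definition of $\downarrow$. For a term $h\,N_1\cdots N_p$ of type $\iota$, with $h$ a variable or a constant,

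$$({\uparrow}h)\,[\![N_1]\!]\cdots[\![N_p]\!]=\mathrm{in}_\iota\big(h\,({\downarrow}[\![N_1]\!])\cdots({\downarrow}[\![N_p]\!])\big),$$

and the induction hypothesis applies.

Finally, $[\![w]\!]={\uparrow}\,\mathrm{id}$. If $W$ witnesses that $X$ represents $M$, then

$$|X|_\tau={\downarrow_\tau}\big([\![W]\!]({\uparrow}\,\mathrm{id})\big)=({\downarrow}[\![W]\!])\,\mathrm{id}=W\,\mathrm{id}=M.\qquad∎$$

### 6.4 The Program

We write $\langle X\rangle$ for $\lambda\vec a.X$. In the clauses below, each of $i,j,l,H,X,Y$ abbreviates a universally quantified variable applied to $\vec a$, so these letters range over code terms. The letters $W$ and $N$ are ordinary universally quantified variables, and range over closed terms.

First we need a predicate $\mathit{low}$ that holds of $\langle i\rangle$ exactly when $i$ is the code of a low type. For each type, record:

- whether it has no child, one child, or more;
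- whether some child branches at an even depth, and whether some child branches at an odd depth;
- the largest value of $\min(\mu,d)$ on its children.

There are finitely many records. The record of a type determines whether the type is low, and the record of $\sigma\to\tau$ is determined by those of $\sigma$ and $\tau$. So the codes of low types are recognized by a finite tree automaton, whose transitions we write as Horn clauses.

The program $P_d$ consists of these clauses and the following ones. In the second clause for $\mathit{conv}$, the pair $(L,L')$ ranges over (2)–(4) in both orientations.

$$\begin{aligned}
&\mathit{nat}\ \overline0,\qquad\mathit{nat}\,(\mathrm{suc}\,N)\leftarrow\mathit{nat}\ N,\\[3pt]
&\mathit{conv}\,\langle X\rangle\langle X\rangle,\qquad\mathit{conv}\,\langle H\,L\rangle\langle Y\rangle\leftarrow\mathit{conv}\,\langle H\,L'\rangle\langle Y\rangle,\\[3pt]
&\mathit{code}\,\langle i\rangle\langle X\rangle\,N\leftarrow\mathit{low}\,\langle i\rangle,\\
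&\mathit{code}\,\langle i\Rightarrow j\Rightarrow i\rangle\langle\mathsf k(i,j)\rangle\,N,\\
&\mathit{code}\,\langle(i\Rightarrow j\Rightarrow l)\Rightarrow(i\Rightarrow j)\Rightarrow i\Rightarrow l\rangle\langle\mathsf s(i,j,l)\rangle\,N,\\
&\mathit{code}\,\langle j\rangle\langle\mathrm{app}\,i\,j\,X\,Y\rangle\,(\mathrm{suc}\,N)\leftarrow\mathit{code}\,\langle i\Rightarrow j\rangle\langle X\rangle\,N\land\mathit{code}\,\langle i\rangle\langle Y\rangle\,N,\\[3pt]
&r\,(W\,\mathrm{id})\,N\leftarrow\mathit{nat}\ N\land\mathit{code}\,\langle\widehat\alpha\rangle\langle X\rangle\,N\land\mathit{conv}\,\langle X\rangle\langle q_\alpha(W\,w)\rangle.
\end{aligned}$$

The program is finite. It contains no function symbols, because $\vec a$ is bound.

*Proof of Lemma 6.3.* The predicate $\mathit{nat}$ defines the numerals, and $\mathit{conv}$ defines $\approx$ on code terms of type $\iota$. Thus $r\,M\,N$ is derivable exactly when $N$ is a numeral $\overline n$ and $\mathit{code}\,\langle\widehat\alpha\rangle\langle X\rangle\,\overline n$ is derivable for some $X$ representing $M$.

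*Right to left.* We show that every $n$-combination of type $\tau$ is represented by some $X$ for which $\mathit{code}\,\langle\widehat\tau\rangle\langle X\rangle\,\overline n$ is derivable. For a leaf $M'$ of low type take $q_\tau M'$. For $\mathsf K$ and $\mathsf S$ take $\mathsf k$ and $\mathsf s$ at the appropriate type codes. For an application use Lemma 6.4.

*Left to right.* We show, by induction on derivations, that if $\mathit{code}\,\langle i\rangle\langle X\rangle\,\overline n$ is derivable, then $|X|_{\mathrm{ty}(i)}$ equals an $n$-combination.

- For the first clause, it is a closed term of low type.
- For the second, the denotation of $\mathsf k(i,j)$ depends only on $\mathrm{ty}(i)$ and $\mathrm{ty}(j)$. We may therefore assume that $i$ and $j$ are codes of types, and then Lemma 6.5 gives $\mathsf K$. In the same way the third clause gives $\mathsf S$.
- For the fourth, use (7).

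If in addition $i=\widehat\alpha$ and $X$ represents $M$, then $M=|X|_\alpha$ by Lemma 6.5. ∎

### 6.5 The Failure of Completeness

**Theorem 6.6.** *Let $d\ge0$, and let $\mathcal S$ be a signature in which the type of every symbol has mixing depth less than $d$.*

1. *$P_d\models_{\mathcal S}\forall x\exists N.\,r\,x\,N$, but $P_d\nvdash\forall x\exists N.\,r\,x\,N$.*
2. *The set of queries without function symbols that are true over $\mathcal S$ is $\Pi^1_1$-hard.*

*Proof.* (1) Every $\mathcal S$-term $M$ of type $\alpha$ equals an $n$-combination for some $n$. By Lemma 6.3 and Theorem 3.2, $P_d\models_{\mathcal S}r\,M\,\overline n$. The goal is therefore true, by $(\omega)$.

If it were derivable, we would have $P_d\vdash r\,c\,\overline n$ for a new constant $c$ and some $n$. Replacing $c$ gives $P_d\vdash r\,\overline m^{\,\delta}\,\overline n$ for every $m$. This contradicts Lemmas 6.3 and 6.2.

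(2) By Kleene's normal form for $\Pi^1_1$ sets [12, Ch. 16], there is a primitive recursive relation $\prec$ on $\mathbb N$ whose well-founded part is $\Pi^1_1$-complete. The usual Horn clauses for primitive recursive functions, written with $\overline0$ and $\mathrm{suc}$, give a predicate $\mathit{nprec}$ that holds of $\overline k,\overline s$ exactly when $k\not\prec s$. Let $Q$ consist of these clauses, the program $P_d$, and

$$\begin{aligned}
&\mathit{acc}\ S\leftarrow\forall x\exists N.\,(r\,x\,N\land\mathit{below}\ S\ N),\\
&\mathit{below}\ S\ \overline0,\\
&\mathit{below}\ S\ (\mathrm{suc}\,N)\leftarrow\mathit{below}\ S\ N\land(\mathit{nprec}\ N\ S\lor\mathit{acc}\ N).
\end{aligned}$$

Derivations of atoms with head $r$ or $\mathit{nprec}$ involve no universal goal, so truth and derivability agree for them. We claim that $Q\models_{\mathcal S}\mathit{acc}\ \overline s$ if and only if $s$ lies in the well-founded part of $\prec$.

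Suppose $s$ lies there. By well-founded induction, $\mathit{acc}\ \overline k$ is true for all $k\prec s$. Hence $\mathit{below}\ \overline s\ \overline n$ is true for all $n$. As in part (1), each $\mathcal S$-term $M$ of type $\alpha$ satisfies $r\,M\,\overline n$ for some $n$. So $\mathit{acc}\ \overline s$ is true.

For the converse, use induction on the infinitary derivation of $\mathit{acc}\ \overline s$. Let $k\prec s$. By Lemmas 6.2 and 6.3, there is an $m$ such that $r\,\overline m^{\,\delta}\,\overline n$ fails for all $n\le k$. The premise of $(\omega)$ for the $\mathcal S$-term $\overline m^{\,\delta}$ must then contain a derivation of $\mathit{below}\ \overline s\ \overline n$ with $n>k$. This in turn contains a derivation of $\mathit{acc}\ \overline k$. By induction every $k\prec s$ lies in the well-founded part, and hence so does $s$. ∎

**Corollary 6.7.** *For the language of Section 2 and any signature $\mathcal S$, the following are equivalent.*

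1. *Truth over $\mathcal S$ and derivability agree on all $\mathcal S$-queries.*
2. *They agree on all queries without function symbols that consist of a Horn program and a goal $\forall x\exists y.A$.*
3. *Every individual type is a retract of the type of some symbol in $\mathcal S$.*
4. *The mixing depths of the types of the symbols in $\mathcal S$ are unbounded.*

*If these conditions fail, truth over $\mathcal S$ is $\Pi^1_1$-hard.*

*Proof.* Conditions 3 and 4 are equivalent by Corollary 4.10. Condition 4 implies 1 by Theorem 5.1, and 1 trivially implies 2. Theorem 6.6 shows that 2 implies 4, and gives the last statement. ∎

## References

[1] G. Amato, M. DeMarco and J. Lipton. Uniform algebras: models and constructive completeness for full, simply typed λProlog. arXiv:2405.15822, 2024.

[2] U. Berger and H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. In *Proc. LICS*, 1991.

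[3] U. de'Liguoro, A. Piperno and R. Statman. Retracts in simply typed λβη-calculus. In *Proc. LICS*, 1992.

[4] M. DeMarco. *Intuitionistic Semantics for Hereditarily Harrop Logic Programming*. PhD thesis, Wesleyan University, 1999.

[5] W. Drabent. On definite program answers and least Herbrand models. *Theory and Practice of Logic Programming* 16, 2016.

[6] A. Felty. A logic programming approach to implementing higher-order term rewriting. In *Extensions of Logic Programming*, LNCS 596, 1992.

[7] S. C. Kleene. Recursive functionals and quantifiers of finite types I. *Transactions of the AMS* 91, 1959.

[8] D. Miller. A logical analysis of modules in logic programming. *Journal of Logic Programming* 6, 1989.

[9] D. Miller. Unification under a mixed prefix. *Journal of Symbolic Computation* 14, 1992.

[10] D. Miller, G. Nadathur, F. Pfenning and A. Scedrov. Uniform proofs as a foundation for logic programming. *Annals of Pure and Applied Logic* 51, 1991.

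[11] V. Padovani. Retracts in simple types. In *Proc. TLCA*, 2001.

[12] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[13] D. Scott. Relating theories of the λ-calculus. In *To H. B. Curry: Essays on Combinatory Logic, Lambda Calculus and Formalism*. Academic Press, 1980.

[14] R. Statman. Completeness, invariance and λ-definability. *Journal of Symbolic Logic* 47, 1982.

[15] C. Stirling. Proof systems for retracts in simply typed lambda calculus. In *Proc. ICALP*, 2013.
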